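# The Price of Linear Regularization in Resource Allocation Without Money

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mechanisms for payment-free allocation are trained to maximize Nash social welfare (NSW) under a bound on expected exploitability. RPF-Net (Zeng et al., 2025) searches only among mechanisms obtained by adding a learned linear term to the proportional fairness (PF) program. We determine how much this restriction can cost for networks of any size, provided the program returns an extreme optimal solution, as it does for almost every output bias. We consider large markets of i.i.d. agents with finitely many types, $M$ resources, linear utilities, and priority weights that depend on the reported values. Welfare is measured as a weighted geometric mean. At zero exploitability, the worst-case ratio between the best mechanism and the best RPF mechanism lies between the Fibonacci numbers $\mathrm{Fib}_M$ and $\mathrm{Fib}_{M+2}$, so it grows as the $M$-th power of the golden ratio. If RPF may have exploitability equal to a fixed fraction of the mean utility of a truthful benchmark, the worst-case ratio to that benchmark is $\sqrt M$, up to a factor $O(\sqrt{\log M})$. With equal weights and binding demands, a gap approaching $2^{1/3}$ remains. Adding a quadratic term to the program removes all three gaps.

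The Fibonacci upper bound rests on a fact about fair division. In an envy-free allocation of $M$ divisible resources among linear agents, nobody receives more than $\mathrm{Fib}_{M+2}-1$ times their equal-weight PF utility, however many agents there are. This constant is exact.

## 1 Introduction

A supplier who divides resources without payments must trade welfare against incentive compatibility (IC). Zeng et al. (2025) pose this as a learning problem: maximize the expected log NSW subject to a bound on the expected *exploitability*, the most an agent can gain by misreporting. In their architecture, RPF-Net, a neural network supplies the coefficients of a linear regularizer in the PF program.

A learned mechanism can fall short of the optimum through (i) finite samples, (ii) imperfect training, or (iii) an architecture that cannot express a good mechanism. Zeng et al. bound (i) and report good experimental performance. We study (iii), which limits what more data, longer training and larger networks can achieve.

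Their model lets priority weights depend on reports, as when a supplier favors patterns of need that signal urgency. The mechanism must then give urgent agents more without attracting imitators. It can do so by offering a mix of resources that only an urgent agent values in full. A linear regularizer almost never produces such mixes.

Our **main contributions** concern i.i.d. agents with finitely many types as the number of agents grows. They assume that the RPF program returns an extreme optimal solution.

- With linear utilities and report-dependent weights, the worst-case price of the architecture at zero exploitability is $\Theta(\varphi^M)$, where $\varphi=(1+\sqrt5)/2$ (Theorem 2). Our upper and lower bounds differ by a factor of less than 3.
- We find the exact factor, $\mathrm{Fib}_{M+2}-1$, by which an envy-free allocation can favor a linear agent over equal-weight PF (Theorem 1).
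- Allowing exploitability comparable to the mean utility does not close the gap. With report-dependent weights, RPF can still lose a factor $\Omega(\sqrt M)$ in a market where exact IC asymptotically costs nothing. Against truthful benchmarks, this is tight up to $O(\sqrt{\log M})$ (Theorem 3).
- With equal weights and binding demands, a constant factor per agent can still be lost at small exploitability (Theorem 4).

### 1.1 Related Work

**Resource allocation without payment:** The Partial Allocation mechanism of Cole et al. (2013) is truthful and gives each linear agent a $1/e$ fraction of its PF utility. Bei et al. (2023) interpolate between it and PF. Both use fixed weights. Halpern et al. (2026) bound the welfare of truthful mechanisms for indivisible goods with random values. Zeng et al. (2023, 2025) prove generalization bounds within their network classes. They do not bound the gap to the optimum over all mechanisms, and we know of no earlier bound on it.

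**Large markets and envy-freeness:** The correspondence between IC in large markets and envy-free menus is classical (Hammond, 1979; Azevedo and Budish, 2019), and our Lemma 1 adapts it. Equal-income equilibria are envy-free (Varian, 1974) and central to optimal allocation without money (Ashlagi and Shi, 2016). Closest in spirit is Tokarski's working paper, which shows for two goods that adding a mixed bundle to a menu can target need better than such an equilibrium. Theorem 1 gives the largest possible gain to any agent for every $M$.

**Simple versus optimal mechanisms:** In revenue maximization, lotteries can beat deterministic pricing by an unbounded factor with a fixed number of items (Briest et al., 2015; Hart and Nisan, 2019). We borrow their use of increasingly rare types. In our setting the gap is finite for each $M$.

**Optimization layers:** The sparsity argument in Proposition 1 is the standard count for basic solutions, as in Lenstra et al. (1990). Wilder et al. (2019) add a quadratic term to a linear programming layer to obtain useful gradients. Here the same change restores expressiveness.

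**Organization.** Section 2 formulates the problem. Section 3 describes what the RPF program can output. Section 4 states the bounds, and Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries & Problem Formulation

There are $N$ agents and $M\ge2$ divisible resources. An agent of type $t\in[0,1]^M$ has utility $t\cdot a$ for a bundle $a\ge0$. Allocations may not exceed the demands $x$. Outside Section 4.4, demands never bind, and we write $x=\infty$. We use $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Definition 1 (Market).** A market consists of:

- a finite set $T$ of at least two nonzero types, with each resource valued by some type;
- probabilities $\pi_t>0$ and weights $w_t>0$, scaled so that the numbers $\omega_t=\pi_tw_t$ sum to 1;
- per-capita budgets $b\in\mathbb R_{>0}^M$.

The types $v_1,\dots,v_N$ are drawn independently from $\pi$. A mechanism $f$ maps each reported profile $v\in T^N$ to an allocation with $0\le f(v)\le x$ and $\sum_i f_i(v)\le Nb$.

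**Definition 2 (Welfare and Exploitability).**

$$W(f)=\exp\Big(\frac1N\,\mathbb E\sum_i w_{v_i}\log\big(v_i\cdot f_i(v)\big)\Big),\qquad \mathbf{expl}_i(f,v)=\max_{t\in T}\,v_i\cdot f_i(t,v_{-i})-v_i\cdot f_i(v).$$

The mechanism is *$\epsilon$-IC* if $\mathbb E\,\mathbf{expl}_i(f,v)\le\epsilon$ for every $i$.

Maximizing $W$ over $\epsilon$-IC mechanisms is the learning objective of Zeng et al. (2025), since $N\log W$ is the expected log NSW.

> **Mechanism: Regularized Proportional Fairness.** Given $v$, compute $z(v)\in\mathbb R^{NM}$ and return a solution of
>
> $$\min_a\ -\sum_i w_{v_i}\log(v_i\cdot a_i)+\langle z(v),a\rangle\quad\text{s.t.}\quad 0\le a\le x,\quad \sum_i a_i\le Nb.\tag{1}$$

**Definition 3 (RPF Mechanism).** A mechanism $f$ is an *RPF mechanism* if, for some function $z$, every $f(v)$ is an extreme point of the solution set of (1).

A unique solution is extreme, and $z$ is otherwise unrestricted. Let $\mathrm{OPT}_N(\epsilon)$ be the supremum of $W$ over all $\epsilon$-IC mechanisms, and let $\mathrm{RPF}_N(\epsilon)$ be the supremum over $\epsilon$-IC RPF mechanisms. The *price of linear regularization* is

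$$\Gamma_M=\sup_{\text{markets with }M\text{ resources}}\ \limsup_{N\to\infty}\frac{\mathrm{OPT}_N(0)}{\mathrm{RPF}_N(0)}.$$

### 2.1 Why Mixed Bundles Matter

Take the types $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$, each much rarer than the one before, and give the last one high priority. Offer them the bundles $e_1$, $e_2$ and $e_1+e_3$, with budgets that just cover these. Nobody gains by misreporting, and the third type has utility 2.

Now suppose each bundle contains only one resource, and the third type receives $c$ units. If these are units of resource 1, the first type must also get utility $c$. If they are units of resource 3, the second type must get utility $c$. Resource 3 is too scarce for that, so the second type is paid in resource 2, and again the first type must get $c$. The budget then forces $c\le1$, approximately. Theorem 2 compounds this loss across resources.

## 3 Range of the Regularized PF Program

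**Proposition 1.** Fix a profile $v$.

(a) An extreme solution of (1) has at most $N+M$ entries with $0<a_{i,m}<x_{i,m}$. If $x=\infty$, at most $M$ agents receive more than one resource.

(b) For Lebesgue-almost every $z$, the solution of (1) is unique.

(c) Every feasible allocation that gives each agent a single resource and positive utility is the unique solution for some $z$.

(d) Suppose $\frac\kappa2\|a\|_2^2$ is added to the objective, for any $\kappa>0$. Then every feasible allocation with positive utilities is the unique solution for some $z$.

Since $T^N$ is finite, a ReLU network can interpolate any function $z$. By (d), the quadratic variant can therefore express every mechanism with $W>0$.

**Remark 1.** By (b), any network with a free output bias defines an RPF mechanism for almost every value of that bias, whichever exact solver is used. We do not cover networks tuned to exact ties that the solver resolves in the interior of the solution set. Some such restriction is necessary. Any feasible allocation with utilities $u_i>0$ solves (1) for $z_i=w_{v_i}v_i/u_i$, so an arbitrary tie-breaking rule could do all the work.

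We analyze mechanisms through the options they present to one agent. A *menu* $y=(y_t)_{t\in T}$ assigns a bundle to each type. A *random menu* $Y$ takes finitely many menus as values. Define

$$R_t=\max_{t'}t\cdot Y_{t'}-t\cdot Y_t,\qquad \mathrm{envy}(Y)=\sum_t\pi_t\,\mathbb E R_t,\qquad W(Y)=\exp\sum_t\omega_t\,\mathbb E\log(t\cdot Y_t).$$

We call $Y$ *feasible* if $\sum_t\pi_t\mathbb EY_t\le b$ and its bundles respect the demands. It is *envy-free* if its envy is zero, and *pure* if every bundle has at most one nonzero entry.

**Lemma 1.**

(a) Let $f$ be $\epsilon$-IC. Draw $i$ uniformly and $v_{-i}$ from the prior. Then $Y_t=f_i(t,v_{-i})$ is a feasible random menu with $\mathrm{envy}(Y)\le\epsilon$ and $W(Y)=W(f)$.

(b) Let $x=\infty$. Suppose $\sum_t\omega_t\mathbb E[t\cdot Y_t]\le A$ for every feasible pure $Y$ with envy at most $\epsilon$. Then $\limsup_N\mathrm{RPF}_N(\epsilon)\le A$.

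(c) If $Y$ is feasible with envy at most $\epsilon$, then $\liminf_N\mathrm{OPT}_N(\epsilon)\ge W(Y)$. If $Y$ is also pure, then $\liminf_N\mathrm{RPF}_N(\epsilon)\ge W(Y)$.

## 4 Theoretical Limits

### 4.1 Envy-Free Menus Versus Equal-Weight PF

Let $a^\star$ be a feasible menu that maximizes $\sum_t\pi_t\log(t\cdot a_t)$, and put $u_t^\star=t\cdot a_t^\star$. This is PF with the priorities ignored. By Eisenberg and Gale (1959), there are prices $p>0$ such that

$$\sum_t\pi_ta_t^\star=b,\qquad p\cdot a^\star_t=1,\qquad t_m\le u_t^\star p_m\ \text{ with equality whenever }a^\star_{t,m}>0.\tag{2}$$

**Theorem 1 (Fibonacci Bound).** Let $\tau\ge0$, and let $y$ be a feasible menu with $t\cdot y_{t'}\le t\cdot y_t+\tau u_t^\star$ for all $t,t'$. Then every type $t$ satisfies

$$t\cdot y_t\le(1+\tau)(\mathrm{Fib}_{M+2}-1)\,u_t^\star.$$

For $\tau=0$, the constant is the best possible for every $M$.

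For $M=2,3,4,5$ the constant is $2,4,7,12$. The theorem also covers any finite population: take $\pi$ to be the empirical distribution and average the bundles within each type.

### 4.2 Small Exploitability

**Theorem 2 (Price of Linear Regularization).**

(a) For every $M\ge2$ and $\eta\in(0,1)$, there are a market with $M$ resources and an $\epsilon_0>0$ such that

$$\liminf_N\mathrm{OPT}_N(0)\ge(1-\eta)\,\mathrm{Fib}_M,\qquad\limsup_N\mathrm{RPF}_N(\epsilon_0)\le1+\eta.$$

(b) In every market, with $C=1/\min_t\pi_tu^\star_t$, every $\epsilon\ge0$ satisfies

$$\sup_N\mathrm{OPT}_N(\epsilon)\le(1+C\epsilon)(\mathrm{Fib}_{M+2}-1)\liminf_N\mathrm{RPF}_N(0).$$

In particular, $\mathrm{Fib}_M\le\Gamma_M\le\mathrm{Fib}_{M+2}-1$.

The mechanism behind (b) ignores priorities and lets each agent buy at the prices $p$. Thus, at zero exploitability, no learned linear regularizer improves the worst-case guarantee of equal-income posted prices by more than a factor of 3.

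For fixed $\eta$, the market in (a) has $\epsilon_0=2^{-O(M^2)}$ and weights whose ratio is $2^{O(M^2)}$. The next lower bound needs neither extreme.

### 4.3 Large Exploitability

Write $\bar U(y)=\sum_t\pi_t\,t\cdot y_t$ for the mean utility of a menu. We use envy-free menus as truthful benchmarks. This loses nothing: for a 0-IC mechanism, the expectation of the menu in Lemma 1(a) is envy-free, with the same mean utility and at least the same welfare.

**Theorem 3.**

(a) For every integer $q\ge3$, there is a market with $M=q^2+1$ resources and weight ratio below $M$ that has a feasible envy-free menu $y$ with the following properties. Its mean utility is below 2, no mechanism (IC or not) has welfare above $W(y)$, and for every $\epsilon\ge0$,

$$\limsup_N\mathrm{RPF}_N(\epsilon)\le\frac{6(2+\epsilon)}{q}\,W(y).$$

(b) In every market, for every feasible envy-free menu $y$ and every $\rho\in(0,1]$,

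$$\liminf_N\mathrm{RPF}_N\big(\rho\,\bar U(y)\big)\ge\frac{\rho}{44\sqrt{M(1+\ln M)}}\,W(y).$$

By Lemma 1(c), exactly IC mechanisms approach the unconstrained optimum in the market of (a). The loss there is entirely due to the architecture.

### 4.4 Equal Weights

With equal weights and $x=\infty$, the posted prices of Theorem 2(b) are asymptotically optimal, so there is no gap. A gap returns when demands bind. The experiments of Zeng et al. (2025) also have equal weights and finite demands, although their prior differs from ours.

**Theorem 4.** For every $M\ge2$ and $\mu\in(0,\frac12]$, there is a market with all weights and all demands equal to 1 in which $\liminf_N\mathrm{OPT}_N(0)\ge(1-\mu)^{1/3}$, while for all $N\ge M$ and $\epsilon\ge0$,

$$\mathrm{RPF}_N(\epsilon)\le(1+\mu)^{2/3}\Big(\frac12+\frac7M+\frac\epsilon\mu\Big)^{1/3}.$$

As $\mu$, $\epsilon/\mu$ and $1/M$ tend to zero, the ratio of these two bounds tends to $2^{1/3}$. This corresponds to a factor of $2^{N/3}$ in the product of utilities.

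## 5 Conclusion

In large i.i.d. markets with linear utilities and report-dependent priorities, linear regularization of PF with extreme solutions costs a worst-case factor $\Theta(\varphi^M)$ at zero exploitability. At constant relative exploitability, it costs about $\sqrt M$ against truthful benchmarks. A quadratic term removes the obstruction while keeping the program convex.

These are worst-case statements about expressiveness. They do not quantify the loss on the distribution used in the RPF-Net experiments, and they do not show that the quadratic variant is easy to train. The exact value of $\Gamma_M$, the logarithm in Theorem 3, and the worst gap under equal weights remain open.

## References

- G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, M. Sudan. Derandomization of auctions. *STOC*, 2005.
- I. Ashlagi, P. Shi. Optimal allocation without money: An engineering approach. *Management Science*, 2016.
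- E. Azevedo, E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.
- X. Bei, B. Tao, J. Wu, M. Yang. The incentive guarantees behind Nash welfare in divisible resources allocation. arXiv:2308.08903, 2023.
- P. Briest, S. Chawla, R. Kleinberg, S. M. Weinberg. Pricing lotteries. *Journal of Economic Theory*, 2015.
- R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division. *EC*, 2013.
- E. Eisenberg, D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 1959.
- D. Halpern, A. Psomas, S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359, 2026.
- P. Hammond. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies*, 1979.
- S. Hart, N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.
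- J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.
- F. Tokarski. Targeting without transfers. Working paper.
- H. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 1974.
- B. Wilder, B. Dilkina, M. Tambe. Melding the data-decisions pipeline. *AAAI*, 2019.
- S. Zeng, S. Bhatt, E. Kreacic, P. Hassanzadeh, A. Koppel, S. Ganesh. Learning payment-free resource allocation mechanisms. arXiv:2311.10927, 2023.
- S. Zeng, S. Bhatt, A. Koppel, S. Ganesh. Regularized proportional fairness mechanism for resource allocation without money. *TMLR*, 2025.

# Appendix

## A Proof of Proposition 1

**(a)** Suppose more than $N+M$ entries of a solution $a$ lie strictly between their bounds. Then some nonzero $d$ supported on those entries satisfies the $N+M$ equations $v_i\cdot d_i=0$ and $\sum_id_{i,m}=0$. For small $s>0$, both $a\pm sd$ are feasible and give the same utilities as $a$. Optimality forces $\langle z,d\rangle=0$, so both are solutions and $a$ is not extreme.

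Every agent has a positive entry, since the optimal objective is finite. When $x=\infty$, this leaves at most $M$ further positive entries.

**(b)** The optimal value is a finite concave function of $z$, so it is differentiable almost everywhere. Every solution is a supergradient, so the solution is unique at each point of differentiability.

**(c)** Suppose agent $i$ is to receive resource $m_i$ and utility $u_i$. Set $z_{i,m}=w_{v_i}v_{i,m}/u_i+\mathbf 1[m\ne m_i]$. The objective at $a'$ becomes

$$\sum_iw_{v_i}\Big(\frac{v_i\cdot a'_i}{u_i}-\log(v_i\cdot a'_i)\Big)+\sum_i\sum_{m\ne m_i}a'_{i,m}.$$

It is minimized exactly when $v_i\cdot a_i'=u_i$ for all $i$ and the last sum vanishes. These conditions determine the allocation.

**(d)** Set $z_i=w_{v_i}v_i/(v_i\cdot a_i)-\kappa a_i$. The objective is strictly convex and its gradient vanishes at $a$. ∎

## B Proof of Lemma 1

**(a)** The type $v_i$ has law $\pi$ and is independent of $v_{-i}$. Averaging the budget constraint, the exploitability bound and the welfare over $i$ and $v$ gives the three claims.

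**(b)** Let $f$ be an $\epsilon$-IC RPF mechanism, and let $Y$ be its menu from (a). Let $G$ be the event that every bundle of $Y$ uses a single resource. By Proposition 1(a),

$$\sum_t\pi_t\Pr[Y_t\text{ uses several resources}]\le M/N,$$

so $\gamma:=\Pr(G^c)\le M/(N\pi_{\min})$.

Replacing all bundles by zero outside $G$ gives a feasible pure menu with envy at most $\epsilon$. Draw $t\sim\omega$ independently of $Y$, and let $X=t\cdot Y_t$. The hypothesis gives $\mathbb E[X\mathbf 1_G]\le A$. Feasibility gives $\mathbb EX\le B:=\|b\|_1/\pi_{\min}$. Jensen's inequality on $G$ and on $G^c$ yields

$$\log W(f)=\mathbb E\log X\le(1-\gamma)\log\frac A{1-\gamma}+\gamma\log\frac B\gamma .$$

The right side tends to $\log A$ as $N\to\infty$, uniformly in $f$.

**(c)** We may assume $W(Y)>0$. We use other agents' reports in place of random coins, in the spirit of Aggarwal et al. (2005).

Fix $\eta\in(0,1)$. Since $|T|\ge2$, the atoms of the product distribution $\pi^L$ become arbitrarily small as $L$ grows. For large $L$, there is therefore a map from $T^L$ to the values of $Y$ that reproduces each probability within a factor $1\pm\eta$.

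For $N>L$, let $Y^i$ be the image of $(v_{i+1},\dots,v_{i+L})$, with indices modulo $N$. Put $g_i=Y^i_{v_i}/(1+\eta)$. Then $\mathbb Eg_i\le b$, and the random menu $Y^i/(1+\eta)$ has envy at most $\epsilon$.

Let $\bar Y$ bound all entries of $Y$. Give agent $i$ the bundle $s_ig_i$, where

$$s_i=\min\Big\{1,\ \min_m\frac{Nb_m}{(L+1)\bar Y+\sum_{k\notin\{i-L,\dots,i\}}g_{k,m}}\Big\}.$$

Each denominator is at least $\sum_kg_{k,m}$, so the allocation is feasible. Neither $s_i$ nor $Y^i$ depends on $v_i$, and $s_i\le1$, so the mechanism is $\epsilon$-IC.

The sum in each denominator has mean at most $Nb_m$ and variance $O(NL)$. Hence $s_i\to1$ in probability. Also $s_i\ge\min\{1,\min_mb_m/\bar Y\}$, so $\mathbb E\log s_i\to0$. Letting $N\to\infty$ and then $\eta\to0$, the welfare tends to $W(Y)$.

If $Y$ is pure, this is an RPF mechanism by Proposition 1(c). ∎

## C Proof of Theorem 1

**Upper bound.** Rescale the resources so that $p_m=1$, and rescale each type so that $u_t^\star=1$. By (2), $0\le t_m\le1$, with $t_m=1$ on the support of $a_t^\star$, and the entries of $a_t^\star$ sum to 1.

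Put $c=1+\tau$. For a set $S$ of resources, write $y_t(S)=\sum_{j\in S}y_{t,j}$, and likewise for other vectors. Define

$$K_j=\max_ty_{t,j},\qquad H(S)=\max_ty_t(S),\qquad D(S)=\sum_{j\in S}K_j.$$

*Claim.* For every proper subset $S$ of the resources, some $m\notin S$ satisfies

$$K_m\le c+H(S),\qquad H(S\cup\{m\})\le c+D(S).\tag{3}$$

Let $Q$ be the complement of $S$, and let $G$ be the set of types with $a_t^\star(Q)>0$. This set is nonempty, and

$$\sum_{t\in G}\pi_ty_t(Q)\le b(Q)=\sum_{t\in G}\pi_ta_t^\star(Q)\le\sum_{t\in G}\pi_t.$$

So some $t\in G$ has $y_t(Q)\le1$. Choose $m\in Q$ with $a^\star_{t,m}>0$, so that $t_m=1$. For every $t'$, the envy condition for $t$ gives

$$y_{t',m}+\sum_{j\in S}t_jy_{t',j}\le t\cdot y_{t'}\le c+\sum_{j\in S}t_jy_{t,j}.\tag{4}$$

Dropping the sum on the left gives the first inequality in (3). Adding $\sum_{j\in S}(1-t_j)y_{t',j}$ to both ends of (4) gives

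$$y_{t'}(S\cup\{m\})\le c+\sum_{j\in S}\big(t_jy_{t,j}+(1-t_j)y_{t',j}\big)\le c+D(S),$$

which is the second. This proves the claim.

Start from $S=\emptyset$ and add resources one at a time using the claim. Let $H_\ell$ and $D_\ell$ be the values after $\ell$ steps. Then $H_0=D_0=0$ and

$$H_{\ell+1}\le c+D_\ell,\qquad D_{\ell+1}\le D_\ell+c+H_\ell.$$

By induction, $H_\ell\le c(\mathrm{Fib}_{\ell+2}-1)$ and $D_\ell\le c(\mathrm{Fib}_{\ell+3}-2)$. Finally, $t\cdot y_t\le H_M$ for every type.

**Tightness.** Let $A_\ell=\{\ell,\ell-2,\dots\}\cap\{1,\dots,M\}$, and set $e_{M+1}=0$. For $\ell=1,\dots,M+1$, define

$$t^\ell=e_\ell+\sum_{m\in A_{\ell-1}}e_m,\qquad y^\ell=e_\ell+\sum_{m\in A_{\ell-1}}\mathrm{Fib}_{m+1}\,e_m.$$

Take $\pi_\ell\propto\delta^\ell$, with $b_m=\pi_m$ for $m<M$ and $b_M=\pi_M+\pi_{M+1}$. Unit prices satisfy (2) when type $\ell$ buys resource $\min\{\ell,M\}$. So every PF utility equals 1.

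The Fibonacci recurrence gives $\sum_{m\in A_{\ell-1}}\mathrm{Fib}_{m+1}=\mathrm{Fib}_{\ell+1}-1$. Hence $t^\ell\cdot y^\ell=\mathrm{Fib}_{\ell+1}$ for $\ell\le M$, and $t^{M+1}\cdot y^{M+1}=\mathrm{Fib}_{M+2}-1$. For $k\ne\ell$, the value $t^\ell\cdot y^k$ is:

- at most $\mathrm{Fib}_{\ell+1}-1$ if $k$ and $\ell$ have the same parity;
- $1$ if their parities differ and $k<\ell$;
- $\mathrm{Fib}_{\ell+1}$ if their parities differ and $k>\ell$.

The menu is therefore envy-free. It uses at most $(1+O(\delta))b_m$ of each resource $m$. Scaling it by $1-O(\delta)$ makes it feasible, and letting $\delta\to0$ proves tightness. ∎

## D Proof of Theorem 2

**(a) The market.** Keep the sets $A_\ell$ from Appendix C. Put $k_1=1$ and $k_m=\mathrm{Fib}_{m-1}$ for $m\ge2$. By induction, $\sum_{m\in A_\ell}k_m=\mathrm{Fib}_\ell$. For $\ell=1,\dots,M$, again with $e_{M+1}=0$, define

$$t^\ell=e_{\ell+1}+\sum_{m\in A_\ell}e_m,\qquad y^\ell=\sum_{m\in A_\ell}k_me_m.$$

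Let $\delta=\eta/(8\,\mathrm{Fib}_{M+1})$, $\pi_\ell\propto\delta^\ell$ and $b=\sum_\ell\pi_\ell y^\ell$. Then

$$0<b_m\le\frac{k_m\pi_m}{1-\delta^2}.\tag{5}$$

Choose a positive probability vector $\omega$ with $\mathrm{Fib}_M^{\,\omega_M}\ge(1-\eta)\mathrm{Fib}_M$, and set $w_\ell=\omega_\ell/\pi_\ell$.

**The truthful benchmark.** Type $\ell$ values its own bundle at $\mathrm{Fib}_\ell$. In a bundle whose index has the same parity, it values only resources in $A_\ell$, which are worth at most $\mathrm{Fib}_\ell$. In a bundle of the other parity, it values only resource $\ell+1$, which is worth at most $k_{\ell+1}=\mathrm{Fib}_\ell$.

So $y$ is feasible and envy-free, with $W(y)\ge(1-\eta)\mathrm{Fib}_M$. Lemma 1(c) gives the first inequality.

**Pure menus.** Let $Y$ be a feasible pure random menu with envy at most $\epsilon_0:=\eta\pi_{M-1}/2$. Write $U_\ell=t^\ell\cdot Y_\ell$. Let $c_m=\max_\ell Y_{\ell,m}$ be the largest amount of resource $m$ on offer, and put $C_\ell=\max_{m\le\ell}c_m$.

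Type 1 values resources 1 and 2, so

$$C_2\le U_1+R_1=Y_{1,1}+Y_{1,2}+R_1.$$

For $2\le\ell<M$, type $\ell$ values resource $\ell+1$, so $c_{\ell+1}\le U_\ell+R_\ell$. Its own bundle contains at most one resource, so $U_\ell\le C_\ell+Y_{\ell,\ell+1}$. Therefore $C_{\ell+1}\le C_\ell+Y_{\ell,\ell+1}+R_\ell$, and summing gives

$$C_M\le Y_{1,1}+\sum_{\ell<M}\big(Y_{\ell,\ell+1}+R_\ell\big).$$

Feasibility gives $\mathbb EY_{\ell,m}\le b_m/\pi_\ell$. Using (5) and $\sum_{\ell<M}\mathrm{Fib}_\ell<\mathrm{Fib}_{M+1}$, we obtain

$$\mathbb EC_M\le\frac{1+\delta\,\mathrm{Fib}_{M+1}}{1-\delta^2}+\frac{\epsilon_0}{\pi_{M-1}}\le1+\eta.$$

Purity also gives $U_\ell\le C_M$ for every $\ell$. Lemma 1(b) now gives the second inequality.

**(b)** Let $W^\star=\prod_t(u_t^\star)^{\omega_t}$. Independently for each type, let $Y_t=e_m/p_m$ with probability $p_ma^\star_{t,m}$. By (2), this random menu is feasible, pure and envy-free, and it always gives type $t$ utility $u_t^\star$. By Lemma 1(c), $\liminf_N\mathrm{RPF}_N(0)\ge W^\star$.

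Now let $f$ be any $\epsilon$-IC mechanism, and let $y$ be the expectation of its menu from Lemma 1(a). Then $y$ is feasible, and

$$t\cdot y_{t'}-t\cdot y_t\le\mathbb ER_t\le\epsilon/\pi_t\le C\epsilon\,u_t^\star.$$

Jensen's inequality and Theorem 1 give

$$W(f)\le\prod_t(t\cdot y_t)^{\omega_t}\le(1+C\epsilon)(\mathrm{Fib}_{M+2}-1)\,W^\star.\qquad∎$$

## E Proof of Theorem 3

**(a) The market.** The resources are the cells of a $q\times q$ grid, each with budget $1/q^2$, and a resource 0 with budget $1-1/q$. All values are 0 or 1.

- There are $q$ *urgent* types, each valuing one row. Each has probability $1/q^2$ and weight $q-1$.
- An *ordinary* type values resource 0 and one cell in each row. These types have total probability $1-1/q$ and weight $1/(q-1)$. The cells are chosen uniformly and independently.

The menu $y$ gives an urgent type one unit of every cell in its row, and gives an ordinary type one unit of resource 0. It is feasible. It is envy-free, since an ordinary type values every bundle at 1 and an urgent type values only its own. Moreover,

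$$\bar U(y)=2-1/q,\qquad W(y)=q^{1-1/q}\ge q\,e^{-1/e}.$$

Price each cell at $\lambda_m=(q-1)/q$ and resource 0 at $\lambda_0=1/(q-1)$. For $q\ge3$, we have $w_tt_m/(t\cdot y_t)\le\lambda_m$ for all $t$ and $m$, and $\lambda\cdot b=1$. So every feasible random menu satisfies

$$\sum_t\omega_t\frac{\mathbb E[t\cdot Y_t]}{t\cdot y_t}\le1.$$

By Jensen's inequality and Lemma 1(a), no mechanism has welfare above $W(y)$.

**Pure menus.** Let $Y$ be feasible and pure, with envy at most $\epsilon$. For a realization of $Y$, list the urgent types' utilities as $h_1\ge\dots\ge h_q$. Each positive $h_r$ comes from one cell in that type's row.

A random ordinary type values each of these cells independently with probability $1/q$. Its favorite bundle is therefore worth, in expectation, at least

$$\sum_{r=1}^qh_r\,\frac1q\Big(1-\frac1q\Big)^{r-1}\ge\frac{\bar h}{e},\qquad\text{where }\bar h=\frac1q\sum_rh_r.$$

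Feasibility gives $\sum_t\pi_t\mathbb E[t\cdot Y_t]\le\|b\|_1\le2$. Adding the envy bound yields $(1-1/q)\,\mathbb E\bar h/e\le2+\epsilon$, so $\mathbb E\bar h\le\frac{3e}2(2+\epsilon)$.

The mean utility of the ordinary types is at most $2/(1-1/q)\le3$. Thus Lemma 1(b) applies with $A=\frac{3e}2(2+\epsilon)$. The claim follows from $\frac{3e}2e^{1/e}<6$.

**(b) The random menu.** We may assume $U_t:=t\cdot y_t>0$ for all $t$. Let $\Lambda=\sum_{k=1}^M1/k\le1+\ln M$ and $n=\lceil\sqrt{M/\Lambda}\rceil$.

Draw types $t^{(1)},\dots,t^{(n)}$ independently from $\omega$. Let $\bar y$ be the coordinatewise maximum of their bundles, and let $J_t=\{m:y_{t,m}>\bar y_m\}$. Among $n+1$ i.i.d. numbers, a given one is the strict maximum with probability at most $1/(n+1)$. Hence

$$\sum_t\omega_t\,\mathbb E|J_t|\le\frac M{n+1}.\tag{6}$$

Independently for each resource, let $\xi_m=M/k$ with $k$ uniform on $\{1,\dots,M\}$. Then $\mathbb E\xi_m=\Lambda$, and $\Pr[\xi_m\ge s]\ge1/(2s)$ for $1\le s\le M$. Define

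$$Z_{t,m}=\frac\rho2\,y_{t,m}\times\begin{cases}1,&m\in J_t,\\ \xi_m/(n\Lambda),&m\notin J_t.\end{cases}$$

Let $Y_t$ keep one coordinate of $Z_t$ that maximizes $t_mZ_{t,m}$, and set the others to zero. Then $Y$ is pure. It is feasible because $\mathbb EZ_t\le y_t$.

**Envy.** Consider the value of $Y_{t'}$ to type $t$. If the kept coordinate lies in $J_{t'}$, this value is at most $\frac\rho2\,t\cdot y_{t'}\le\frac\rho2U_t$. Otherwise it is at most

$$\frac\rho{2n\Lambda}\sum_mt_m\bar y_m\xi_m.$$

This bound does not depend on $t'$. Its expectation is at most $\frac\rho2U_t$, since envy-freeness gives $t\cdot\bar y\le nU_t$. So $\mathbb ER_t\le\rho U_t$, and $\mathrm{envy}(Y)\le\rho\,\bar U(y)$.

**Welfare.** Fix $t$ and the sampled types. If the resources in $J_t$ contribute at least half of $U_t$, then $U_t/(t\cdot Y_t)\le4|J_t|/\rho$.

Otherwise, put $\alpha_m=t_my_{t,m}$ for $m\notin J_t$. Let $\alpha=\sum_m\alpha_m\ge U_t/2$ and $X=\max_m\alpha_m\xi_m$. We claim that

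$$\Pr[X<\alpha/s]\le e^{-s/4}\qquad\text{for all }s\ge2.$$

If some $\alpha_m\ge\alpha/s$, the probability is zero because $\xi_m\ge1$. If not, consider the coordinates with $\alpha_m\ge\alpha/(sM)$. Their values $\alpha_m$ sum to at least $\alpha/2$. Each independently satisfies $\alpha_m\xi_m\ge\alpha/s$ with probability at least $s\alpha_m/(2\alpha)$. This proves the claim.

It follows that $\mathbb E[\alpha/X]\le2+\int_2^\infty e^{-s/4}\,ds<5$. So in this case $\mathbb E[U_t/(t\cdot Y_t)]\le20n\Lambda/\rho$.

Combining the two cases with (6) and $n\le2\sqrt{M/\Lambda}$ gives

$$\sum_t\omega_t\,\mathbb E\frac{U_t}{t\cdot Y_t}\le\frac4\rho\Big(\frac M{n+1}+5n\Lambda\Big)\le\frac{44\sqrt{M\Lambda}}\rho.$$

By Jensen's inequality, the left side is at least $W(y)/W(Y)$. Lemma 1(c) completes the proof. ∎

**Remark 2 (Positive values).** Zeng et al. assume strictly positive values. Theorems 2(a) and 3(a) persist, up to arbitrarily small errors, when each zero value is replaced by a small $\sigma>0$.

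For the benchmarks, first scale $y^\ell$ by $(1-\beta)^\ell$ in Appendix D, or scale the urgent bundles by $1-\beta$ above. For small $\beta>0$, each type then strictly prefers its own bundle to every different one, so envy-freeness survives a small enough $\sigma$.

For the bounds on welfare, a feasible menu with envy $\epsilon$ after the change has envy at most $\epsilon+\sigma\|b\|_1$ before it. Each expected utility changes by at most $\sigma\|b\|_1/\pi_{\min}$.

## F Proof of Theorem 4

**The market.** The *broad* type $t^0=\frac1M\mathbf 1$ has probability $1/3$. For each resource $h$, the *narrow* type

$$t^h=\Big(1-\frac\mu M\Big)e_h+\frac\mu M\mathbf 1$$

has probability $2/(3M)$. Every budget is $b_m=\frac13+\frac2{3M}$.

The menu $y_0=(1-\mu)\mathbf 1$, $y_h=e_h$ is feasible. It is envy-free because $(1-\mu)(1+\mu)\le1$ and $1/M\le1-\mu$. Its welfare is $(1-\mu)^{1/3}$, so Lemma 1(c) gives the first claim.

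**RPF mechanisms.** Let $Y$ be the menu from Lemma 1(a) of an $\epsilon$-IC RPF mechanism. Let $\theta$ be the fraction of entries of $Y_0$ that equal 1, and put $\bar\theta=\mathbb E\theta$.

By Proposition 1(a), each allocation has at most $N+M\le2N$ entries in $(0,1)$. The broad type has probability $1/3$, so $Y_0$ has at most 6 such entries in expectation. Thus

$$\mathbb E[t^0\cdot Y_0]\le\bar\theta+6/M.\tag{7}$$

If $Y_{0,h}=1$, type $h$ values $Y_0$ at no less than $1-\mu/M+\mu\theta$. It values its own bundle at no more than $1-\mu/M+\mu\|Y_h\|_1/M$. Therefore $\|Y_h\|_1/M\ge\theta-R_h/\mu$ for a fraction $\theta$ of the narrow types.

Summing the budget constraints and dividing by $M$ gives

$$\frac13\,\mathbb E\theta+\frac23\,\mathbb E\theta^2-\frac\epsilon\mu\le\frac13+\frac2{3M}.$$

Since $\theta+2\theta^2\ge3\theta-\frac12$, we get $\bar\theta\le\frac12+\frac2{3M}+\frac\epsilon\mu$. By (7), the broad type has expected utility at most $\frac12+\frac7M+\frac\epsilon\mu$. A narrow type never has utility above $1+\mu$. Jensen's inequality gives the stated bound. ∎
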